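# Road widening for selfish routing on networks with supply and demand constraints: a sharp worst-case bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When links obey the supply and demand constraints of the cell transmission model, a Wardrop equilibrium may leave part of a feasible demand waiting at its origin. This paper determines how much road must be added, in the worst case, to repair this failure. The model is static, fundamental diagrams are triangular, and any portion of a link can be widened by any real amount. Size is measured as capacity times free-flow time, summed over the links. For every network and feasible demand, adding less than 59% to the size yields an equilibrium that transfers all the demand, with total travel time at most $e/(e-1)$ times that of the original social optimum. If all trips share a destination, every equilibrium of the widened network transfers all the demand. We also obtain the exact worst-case trade-off between widening and travel time, for each ratio of free-flow speed to congestion wave speed.

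**Index Terms.** Transportation Networks, Game Theory, Cell Transmission Model, Network Design.

## I. Introduction

In a non-atomic routing game, each of many drivers takes a fastest route, given the choices of the others. The resulting Wardrop equilibria are usually inefficient. One way to quantify the inefficiency is to ask how much extra infrastructure compensates for it. Roughgarden and Tardos gave the classical answer for M/M/1 delays: once all capacities are doubled, selfish drivers do as well as optimally routed drivers did before [8].

Toso, Frasca and Kibangou [1] studied a routing game on parallel networks whose links follow the cell transmission model (CTM) [2], [3]. Such links store a limited number of vehicles. A fast route may therefore fill up and block the origin before its queue is long enough to make a slower route attractive. The equilibrium is then *partially transferring*, even if the demand is far below the min-cut capacity.

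This raises the question addressed here: *how much road must be added for selfish drivers to transfer everything that the original network could carry under central routing?* Multiplying all capacities by a universal constant does not suffice (Example 1). In this model, however, extra lanes have two uses. Built along a whole road, they carry more flow. Built only upstream of a bottleneck, they store a longer queue, which diverts drivers to roads that already exist. We find the combination of the two that is optimal in the worst case.

### A. Contribution

Let $J^*$ be the total travel time at the social optimum of the original network. It never exceeds the size of that network. Let $\beta$ be a lower bound on the ratio of free-flow speed to congestion wave speed. We make three contributions.

First, for any topology, any origin-destination (OD) pairs with feasible demands, and any $P\in[1,\infty]$, we construct a widening that admits a fully transferring equilibrium of total travel time at most $PJ^*$. Its cost exceeds $\kappa(\beta,P)J^*$ by at most an arbitrarily small margin, where $\kappa$ is explicit. In particular,
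$$\kappa\Big(\beta,\frac{e}{e-1}\Big)\le\frac1{e-1}\approx0.582,\qquad \kappa(4,\infty)\approx0.287,\qquad \kappa(\beta,1)=1 .$$

Second, when the destination is common, *every* equilibrium of the widened network is fully transferring, whatever the merge priorities. No tolls, signals or speed limits are used.

Third, no smaller constant is achievable by widening, for any $\beta$ and $P$. The lower bound holds on parallel networks, so general topologies and multiple OD pairs do not make the worst case worse.

### B. Related work

Equilibria in which a queue blocks access to an unused route were described by Daganzo [4], and [1] analyzes them on parallel networks. Smith, Huang and Viti [5] study steady states with bounded queue storage, using prices and signal control. In [6], a signal policy that maximizes capacity with point queues is shown to fail with spatial queues. In [7], spillback is shown to make the price of anarchy of flows over time unbounded.

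Worst-case guarantees for capacity design are known when travel times increase with flow [8]–[11]. For point queues, Dahlmeier et al. [12] give algorithms and hardness results for minimizing the steady-state travel time under a capacity budget. Bhaskar, Fleischer and Anshelevich [13] obtain the constant $e/(e-1)$ for the completion time by *reducing* capacities. Links in these models never run out of storage, so spillback cannot prevent a feasible demand from being transferred. We know of no earlier sharp bound on the widening needed when it can.

We borrow three ideas. Queueing delays are multipliers of capacity constraints in a minimum-cost flow problem [14], [15]. A design can be obtained by solving a relaxed problem and then adjusting capacities until its solution is an equilibrium [9], [10]. Two flows can be compared across a level set of the difference of their potentials, as in the theory of monotone networks [16].

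### C. Paper organization

Section II extends the model of [1] to general networks and defines widenings. Section III constructs the widening and evaluates its cost. Section IV proves the matching lower bound. Section V concludes.

## II. Network modeling

We consider a finite directed network $\mathcal G$ with link set $\mathcal L$, where parallel links are allowed. There are finitely many OD pairs $(o_k,z_k)$, with $o_k\ne z_k$ and exogenous flows $\Phi_k>0$. A *route* of pair $k$ is a simple path from $o_k$ to $z_k$. Every node and every link lies on some route.

### A. Characterization of the network links

Link $l$ has length $L_l$, capacity $c_l$, free-flow speed $v_l$ and congestion wave speed $w_l$, all positive. Its jam density is $\overline x_l=c_l/v_l+c_l/w_l$. As in [1], its supply and demand at density $x\in[0,\overline x_l]$ are
$$s_l(x)=\min\{c_l,\,w_l(\overline x_l-x)\},\qquad d_l(x)=\min\{v_lx,\,c_l\}.\tag{1}$$
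Write $a_l=L_l/v_l$ for the free-flow time, and $\beta_l=v_l/w_l$. At flow $f>0$ and density $x$, the travel time is $\tau_l=L_lx/f$. At zero flow, it is $a_l$ if $x=0$ and $+\infty$ otherwise.

**Lemma 1.** *Let $0<f\le c_l$. There is a density $x$ with $f\le\min\{s_l(x),d_l(x)\}$ and travel time $\tau$ if and only if*
$$a_l\le\tau\le a_l+(1+\beta_l)\,a_l\Big(\frac{c_l}{f}-1\Big).\tag{2}$$
*If $f=s_l(x)<c_l$, the second inequality is an equality.*

*Proof.* Put $x=f\tau/L_l$. The condition $f\le v_lx$ reads $\tau\ge a_l$. Since $L_l\overline x_l=(1+\beta_l)a_lc_l$, the condition $f\le w_l(\overline x_l-x)$ reads $f\tau\le(1+\beta_l)a_lc_l-\beta_la_lf$, and the equality cases correspond. ∎

The second inequality in (2) can be rewritten as
$$a_lc_l\ \ge\ a_lf+\frac{f\,(\tau-a_l)}{1+\beta_l}.\tag{3}$$
The two terms on the right are the room needed to carry the flow and the room needed to store its queue.

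### B. Traffic assignments and Wardrop equilibria

**Definition 1.** A *traffic assignment* consists of route flows $y_p\ge0$ and densities $x_l$ such that:

- the total flow $\Psi_k$ on the routes of pair $k$ is at most $\Phi_k$;
- the link flows $f_l=\sum_{p\ni l}y_p$ satisfy $f_l\le\min\{s_l(x_l),d_l(x_l)\}$.

It is *fully transferring* if $\Psi_k=\Phi_k$ for all $k$. A link is *full* if $f_l=s_l(x_l)$. A node is *blocked* if one of its incoming links has $f_l<d_l(x_l)$, or if it is the origin of a pair with $\Psi_k<\Phi_k$.

The travel time $\tau_p$ of a path is the sum of its link travel times. The *total travel time* is $\sum_{p:\,y_p>0}y_p\tau_p$.

**Definition 2.** A *Wardrop equilibrium* (WE) is a traffic assignment such that:

- **(W1)** every route with positive flow is a fastest route of its pair;
- **(W2)** every blocked node has a full outgoing link that begins a fastest path to some destination other than that node.

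A WE is *regular* if each blocked node has exactly one incoming and one outgoing link and is neither an origin nor a destination.

Condition (W2) says that vehicles wait at a node only when a link they want has no supply left. In particular, a destination common to all pairs is never blocked. On parallel networks, Definition 2 gives the equilibria of [1], with the non-transferred flow assigned to a fastest route whose first link is full.

On general networks, (W2) is a necessary condition under the CTM junction rules [3], for any merge priorities, when drivers turn only toward fastest paths. Statements about all WEs therefore hold for each such rule. Conversely, in a regular WE every merge and diverge passes its whole demand, so a regular WE is an equilibrium under each such rule.

### C. Widenings

**Definition 3.** The *size* of $\mathcal G$ is $|\mathcal G|=\sum_la_lc_l$. A *widening* $\mathcal G'$ is obtained by cutting each link into finitely many consecutive links and raising some of their capacities, with the speeds $v_l$ and $w_l$ unchanged. Its *cost* is $|\mathcal G'|-|\mathcal G|$.

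Capacity and jam density thus grow in proportion, as they do when lanes are added. Since $a_lc_l$ is length times critical density, size is proportional to lane-kilometres when all lanes have the same critical density.

We call *road* the chain of links of $\mathcal G'$ that replaces one link of $\mathcal G$.

**Lemma 2.** *Consider a WE of a widening. If the end node of road $l$ is not blocked, and the flow on the road is below the capacity of each of its links, then the travel time of the road is $a_l$.*

*Proof.* Otherwise some link of the road has $f<vx$. Take the last one. It has $f<d(x)$, so its end node is blocked and must be interior to the road. By (W2), the next link is full. On that link, $f=s(x)<c$ gives $x>c/v$, and hence $f<vx$. This contradicts the choice of the last link. ∎

**Assumption 1.** The demand is feasible: some route flows satisfy $\Psi_k=\Phi_k$ for all $k$ and $f_l\le c_l$ for all $l$.

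**Assumption 2.** All links satisfy $\beta_l\ge\beta>0$. We write $B=1+\beta$.

For one pair, Assumption 1 says that $\Phi$ is at most the min-cut capacity. Let $J^*$ be the minimum of $\sum_la_lf_l$ over the flows in Assumption 1. This is the total travel time at the social optimum, and $J^*\le|\mathcal G|$.

**Example 1 (Simple remedies).** Let $\Phi=1$. Take three parallel links with $\beta_l=\beta$ and with $(a_l,c_l)$ equal to
$$(1,\eta),\qquad(1+\eta,\,1-2\eta),\qquad(\eta^{-1/2},\eta).$$
The size tends to $1$ as $\eta\to0$.

By Lemmata 1 and 2, an uncut link ending at the destination always has its free-flow time. If only whole links are widened, all drivers therefore take the first link, and full transfer costs at least $1-\eta$. Scaling all capacities by a common factor requires the factor $1/\eta$.

If storage is added but no route capacity is raised, the third route must be used. By (3), the second route then costs at least $(1-2\eta)(\eta^{-1/2}-1-\eta)/B$, which is unbounded.

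In contrast, raising the second capacity by $\eta$ and storing a delay $\eta$ on the first route costs $O(\eta)$. ∎

## III. Widening for full transfer

For $\delta\in[0,1]$ and $M\in[0,\infty]$, let
$$\sigma_\delta(u)=\Big(\delta-\ln\big(1+\tfrac uB\big)\Big)^+,\qquad H_\delta(M)=1+\int_0^M\sigma_\delta(u)\,du .$$
For $P\in[1,\infty]$, define
$$\kappa(\beta,P)=\sup\Big\{\frac\delta r\ :\ 0\le\delta\le1,\ \ r\ge1,\ \ H_\delta(Pr-1)\le r\Big\}.\tag{4}$$
The value $P=\infty$ corresponds to placing no requirement on travel time.

### A. Construction

**Theorem 1 (Sufficient widening).** *Let Assumptions 1 and 2 hold, and let $P\in[1,\infty]$ and $\varepsilon>0$. There is a widening $\mathcal G'$ of cost at most $(\kappa(\beta,P)+\varepsilon)J^*$ with the following properties.*

1. *$\mathcal G'$ has a regular, fully transferring WE of total travel time at most $PJ^*$.*
2. *If all pairs have the same destination, every WE of $\mathcal G'$ is fully transferring.*
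3. *Suppose that there is one pair, and that its exogenous flow $\Phi$ is replaced by any $\Phi'>0$. Then every WE of $\mathcal G'$ transfers at least $\min\{\Phi,\Phi'\}$. If $\Phi'<\Phi$, its used routes have travel time at most $PJ^*/\Phi$.*

The proof needs three intermediate results. The first chooses flows and delays. The second builds roads that support them. The third positions the queues so as to exclude partially transferring equilibria.

**Definition 4.** A *plan* $(y,q)$ consists of route flows with $\Psi_k=\Phi_k$ for all $k$, possibly exceeding the capacities, and of delays $q_l\ge0$, such that:

- $q_l>0$ only if $f_l\ge c_l$;
- every used route is a shortest route of its pair for the lengths $a_l+q_l$.

Its *time* and its *cost* are
$$\Theta=\sum_lf_l(a_l+q_l),\qquad A=\sum_la_l(f_l-c_l)^++\frac1B\sum_lf_lq_l .$$
We write $m_l=\max\{c_l,f_l\}$. Note that $q_l>0$ implies $f_l=m_l$.

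**Lemma 3.** *There is a plan with $\Theta\le PJ^*$ and $A<(\kappa(\beta,P)+\varepsilon)J^*$.*

*Proof.* For $\mu\ge0$, consider
$$J(\mu)=\min_y\ \sum_la_lf_l+\mu\sum_la_l(f_l-c_l)^+,\tag{5}$$
where $y$ ranges over the route flows with $\Psi_k=\Phi_k$ for all $k$. The function $J$ is concave and piecewise linear, and $J(\mu)\le J^*$. Its value $J_0=J(0)>0$ is the total time obtained by sending everyone along shortest free-flow routes.

Choose a minimizer for each $\mu$, and put $X(\mu)=\sum_la_l(f_l-c_l)^+$. This is a supergradient of $J$ at $\mu$, so $X=J'$ at all but finitely many points.

The optimality conditions of the convex problem (5) provide numbers $q_l\in[0,\mu a_l]$, vanishing when $f_l<c_l$, such that the used routes are shortest for $a+q$. Hence $(y,q)$ is a plan. Since $a_l+q_l\le(1+\mu)a_l$, comparing shortest routes gives
$$\Theta\le(1+\mu)J_0 .$$
Moreover, $\sum_lf_lq_l=\Theta-J(\mu)+\mu X(\mu)$. Therefore
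$$BA\ \le\ R(\mu):=(1+\mu)J_0-J(\mu)+(B+\mu)X(\mu).\tag{6}$$

Now set
$$r=\frac{J^*}{J_0},\qquad M=\min\{Pr-1,\ B(e-1)\},\qquad \delta=\inf_{0\le\mu\le M}\frac{R(\mu)}{BJ_0}.$$
By (6), $\delta\ge0$. Since $R(0)=BX(0)\le BJ_0$, also $\delta\le1$. The function $g=J/J_0$ satisfies $g(0)=1$ and, almost everywhere on $[0,M]$,
$$(B+\mu)g'(\mu)-g(\mu)\ \ge\ B\delta-1-\mu .\tag{7}$$
The function
$$G(\mu)=1+\int_0^\mu\Big(\delta-\ln\big(1+\tfrac uB\big)\Big)du$$
satisfies (7) with equality: the two sides agree at $0$, and both have derivative $-1$. Thus $(g-G)/(B+\mu)$ is nondecreasing and starts at $0$. It follows that $G\le g\le r$ on $[0,M]$.

The maximum of $G$ on $[0,M]$ is $H_\delta(M)$. This equals $H_\delta(Pr-1)$, because $\sigma_\delta$ vanishes beyond $B(e-1)$. So $(\delta,r)$ is feasible in (4), and
$$\delta J_0=\frac\delta r J^*\le\kappa(\beta,P)J^*.$$
Any $\mu\in[0,M]$ that comes close enough to attaining the infimum gives the bound on $A$. It also gives $\Theta\le(1+M)J_0\le PJ^*$. ∎

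Given a plan and $\eta>0$, define a widening $\mathcal G'$ as follows. Cut each link $l$ into two halves. Give the second half capacity $m_l$, and the first half capacity
$$n_l=m_l+\frac{2\,(f_lq_l+\eta)}{(1+\beta_l)\,a_l}.\tag{8}$$

**Lemma 4.** *This widening costs at most $A+\eta|\mathcal L|$. It has a regular, fully transferring WE of total travel time $\Theta$. Moreover, in any WE of $\mathcal G'$, for any exogenous flows, the road flows $f'_l$ and road travel times $\tau'_l$ satisfy:*

- *(a) if the first half of road $l$ is full, then $\tau'_l>a_l+q_l$;*
- *(b) if $\tau'_l>a_l$ and the end node of road $l$ is not blocked, then $f'_l=m_l$.*

*Proof.* Road $l$ costs
$$a_l(m_l-c_l)+\frac{a_l}2(n_l-m_l)=a_l(f_l-c_l)^++\frac{f_lq_l+\eta}{1+\beta_l},$$
which gives the first claim. Since $f_lq_l=m_lq_l$, the upper limit in (2) for the first half, at flow $m_l$, is
$$\frac{a_l}2+q_l+\frac\eta{m_l}.\tag{9}$$

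Use the route flows of the plan. Give every second half the density $f_l/v_l$, and do the same for the first half when $q_l=0$. When $q_l>0$, we have $f_l=m_l$, so Lemma 1 and (9) allow a density at which the first half has travel time $a_l/2+q_l$.

Road $l$ then has travel time $a_l+q_l$. This gives (W1) and total travel time $\Theta$. Every second half releases its whole demand and all exogenous flow enters, so no node of $\mathcal G$ is blocked. The midpoint of road $l$ is blocked only if $q_l>0$. Its only outgoing link is then at capacity, and hence full. So (W2) holds and the WE is regular.

For (a), note that $f'_l\le m_l<n_l$. If $f'_l=0$, a full first half is at jam density, and $\tau'_l=\infty$. Otherwise its travel time equals the upper limit in (2), which is at least (9). The second half adds at least $a_l/2$. Finally, (b) follows from Lemma 2. ∎

The same flows may be supported by several delay vectors, because a queue can move between bottlenecks in series. Storage built for one position may overflow in another. We therefore move the queues as far upstream as possible before building.

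**Lemma 5.** *Suppose that all pairs have destination $z$, and let $(y,q)$ be a plan. There are node values $\pi_i$, with $\pi_z=0$, such that every link $l=(i,j)$ satisfies*
$$f_l>0\ \Rightarrow\ \pi_i-\pi_j\ge a_l,\qquad\quad f_l<m_l\ \Rightarrow\ \pi_i-\pi_j\le a_l,\tag{10}$$
*and such that:*

- *(a) the delays $q^*_l=(\pi_i-\pi_j-a_l)^+$ form a plan with $y$, of time $\sum_k\Phi_k\pi_{o_k}\le\Theta$ and of cost at most $A$;*
- *(b) lowering $\pi$ by a positive constant on a nonempty set of nodes not containing $z$ always violates (10).*

*Proof.* Let $\pi^0_i$ be the distance from $i$ to $z$ for the lengths $a+q$. It satisfies (10), because used links lie on shortest routes, and $f_l<m_l$ implies $q_l=0$.

Consider the closed, nonempty set of all $\pi\le\pi^0$ that satisfy (10) and $\pi_z=0$. In this set, $\pi_i\ge0$ at the nodes of used routes. Every other node can be reached from such a node along links of zero flow, so its value is at least $-\sum_la_l$. The set is therefore compact. Choose $\pi$ in it minimizing $\sum_i\pi_i$. This gives (b).

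By (10), $q^*_l>0$ implies $f_l=m_l\ge c_l$. Also $a_l+q^*_l\ge\pi_i-\pi_j$, with equality when $f_l>0$. Hence the used routes of pair $k$ are shortest for $a+q^*$ and have length $\pi_{o_k}\le\pi^0_{o_k}$. For fixed $y$, the cost of a plan increases with its time, since $\sum_lf_lq_l=\Theta-\sum_la_lf_l$. This proves (a). ∎

We can now prove the theorem.

*Proof of Theorem 1.* Take the plan of Lemma 3. If the destination is common, replace its delays by those of Lemma 5. Build $\mathcal G'$ by (8), with $\eta$ small enough. Lemma 4 gives the cost bound and statement 1.

Suppose now that $z$ is the common destination. Consider any WE of $\mathcal G'$, with exogenous flows $\Phi'_k$ and transferred flows $\Psi'_k$. Let $t_i\in[0,\infty]$ be the fastest travel time from $i$ to $z$ in this WE, and put $Q_i=t_i-\pi_i$. Let $W$ be the set of nodes of $\mathcal G$ at which $Q$ is smallest. The minimum is finite, since $Q_z=0$. The rest of the proof has four steps.

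*Step 1: no node of $W$ is blocked.* Suppose that $i\in W$ is blocked. By (W2), some road $l=(i,j)$ has a full first half and satisfies $t_i=\tau'_l+t_j$. Lemma 4(a) gives $\tau'_l>a_l+q_l\ge\pi_i-\pi_j$. Then $Q_j<Q_i$, a contradiction.

*Step 2: flows across the boundary of $W$.* Let $l=(i,j)$ enter $W$, and suppose that $\pi_i-\pi_j\ge a_l$. Since $Q_i>Q_j$,
$$\tau'_l\ge t_i-t_j>\pi_i-\pi_j\ge a_l .$$
Step 1 and Lemma 4(b) give
$$l\text{ enters }W,\quad\pi_i-\pi_j\ge a_l\quad\Rightarrow\quad f'_l=m_l.\tag{11}$$

Let $l=(i,j)$ leave $W$, and suppose that $f'_l>0$. The road lies on a used route, which is fastest and has finite travel time. Hence $t_i-t_j=\tau'_l\ge a_l$. Since $Q_i<Q_j$, we get $\pi_i-\pi_j>a_l$. Thus
$$l\text{ leaves }W,\quad\pi_i-\pi_j\le a_l\quad\Rightarrow\quad f'_l=0.\tag{12}$$

By (10), the entering roads not covered by (11) have $f_l=0$, and the leaving roads not covered by (12) have $f_l=m_l$. Consequently,
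$$f'_l\ge f_l\ \text{ on all entering roads},\qquad f'_l\le f_l\ \text{ on all leaving roads}.\tag{13}$$

*Step 3: if $z\notin W$, then $\sum_{k:\,o_k\in W}\Phi'_k\ne\sum_{k:\,o_k\in W}\Phi_k$.* By Step 1, the origins in $W$ admit all their exogenous flow. The two sums are therefore the net outflows of $f'$ and $f$ from $W$.

Suppose that they are equal. Then (13) forces $f'_l=f_l$ on every boundary road. By (11), each entering road with $f_l<m_l$ has $\pi_i-\pi_j<a_l$. By (12), each leaving road with $f_l>0$ has $\pi_i-\pi_j>a_l$. So $\pi$ can be lowered slightly on $W$ without violating (10). This contradicts Lemma 5(b).

*Step 4: conclusion.* If $z\in W$, summing (13) over the boundary gives
$$\sum_{k:\,o_k\notin W}\Psi'_k\ \ge\ \sum_{k:\,o_k\notin W}\Phi_k.\tag{14}$$

In statement 2 we have $\Phi'_k=\Phi_k$, so Step 3 gives $z\in W$. Pairs with origin outside $W$ are fully transferred by (14), and the others by Step 1.

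In statement 3, suppose first that $o\notin W$. Both sums in Step 3 are zero, so $z\in W$, and (14) gives $\Psi'\ge\Phi$. This case cannot occur when $\Phi'<\Phi$. Suppose instead that $o\in W$. Then $\Psi'=\Phi'$ by Step 1. Also $Q_o\le Q_z=0$, so $t_o\le\pi_o\le PJ^*/\Phi$. ∎

**Remark 1 (Several destinations).** Statement 2 fails without an assumption on the OD pairs. Take the cycle $1\to2\to3\to4\to1$ with pairs $(1,4)$ and $(3,2)$. In any widening, putting every link at jam density gives a WE that transfers nothing.

**Remark 2 (Computation).** Problem (5) is a linear program of polynomial size in the link flows of each pair. Along its minimizers, $X$ is nonincreasing in $\mu$ and $\sum_la_lf_l$ is nondecreasing. Hence
$$R(\mu)-\mu J_0=J_0-\sum_la_lf_l+BX$$
is nonincreasing. Rounding $\mu$ upward by $h$ thus raises the bound $R/B$ by at most $hJ_0/B$. Since $M\le B(e-1)$, it suffices to solve (5) for $O(1/\varepsilon)$ values of $\mu$. Lemma 5 requires one more linear program.

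### B. Cost of the widening

**Corollary 1.** *The constant in Theorem 1 has the following values.*

*(a) Let $\delta_\beta\in(0,1)$ solve $(1-\delta)e^\delta=\beta/(1+\beta)$. Then*
$$\kappa(\beta,\infty)=\frac1{(1+\beta)(e^{\delta_\beta}-1)},$$
*which tends to $1/(e-1)$ as $\beta\to0$.*

*(b) For every $\beta$ and every $P\ge e/(e-1)$, we have $\kappa(\beta,P)\le1/(e-1)$.*

*(c) For every $\beta$, we have $\kappa(\beta,1)=1$.*

*Proof.* (a) Integration gives $H_\delta(\infty)=1+B(e^\delta-1-\delta)$, and $\kappa(\beta,\infty)$ is the maximum of $\delta/H_\delta(\infty)$ on $[0,1]$. The derivative of this ratio has the sign of
$$H_\delta(\infty)-\delta B(e^\delta-1)=B(1-\delta)e^\delta-\beta ,$$
which decreases from $1$ to $-\beta$. At its zero $\delta_\beta$, the ratio has the stated value. As $\beta\to0$, we have $\delta_\beta\to1$.

(b) The quantity $H_\delta(Pr-1)$ is nondecreasing in $B$ and in $P$. It therefore suffices to treat $B=1$ and $P=e/(e-1)$. Suppose that $\delta/r>1/(e-1)$, and put $s=Pr$. Then $1<s<e\delta\le e^\delta$, so
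$$H_\delta(s-1)=\delta(s-1)+s-s\ln s>s\Big(1-\frac1e\Big)+s\Big(\frac se-\ln s\Big)\ge s\Big(1-\frac1e\Big)=r.$$
Thus $(\delta,r)$ is infeasible in (4).

(c) We always have $\delta/r\le1$, and $\delta=r=1$ is feasible when $P=1$. ∎

Part (a) gives approximately $0.433$, $0.318$ and $0.287$ for $\beta=1$, $3$ and $4$. The links in the examples of [1] have $\beta_l\in\{3,4\}$. On any single-pair network made of such links, adding 32% to the size therefore lets selfish drivers transfer the entire original min-cut capacity.

## IV. Back to parallel networks

The construction is optimal in the worst case, already on the networks of [1]. This remains so if only one fully transferring equilibrium is required.

**Theorem 2 (Necessary widening).** *Let $\beta>0$, $P\in[1,\infty]$ and $\varepsilon>0$. There is a network of parallel links, all with $\beta_l=\beta$, whose exogenous flow equals its min-cut capacity, with the following property. Every widening that has a fully transferring WE of total travel time at most $PJ^*$ costs at least $(\kappa(\beta,P)-\varepsilon)J^*$. In this network, $J^*=|\mathcal G|$.*

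*Proof.* The proof has three parts.

*1) Choice of parameters.* We claim that there are $\delta\in(0,1)$ and $r>1$ with
$$\delta/r>\kappa(\beta,P)-\varepsilon,\qquad H_\delta(Pr-1)<r .$$
If $P>1$, take a nearly optimal pair in (4) with $\delta>0$, and lower $\delta$ slightly. This strictly lowers $H_\delta(Pr-1)$. If $P=1$, take $\delta<1<r$ close to $1$, and use $H_\delta(r-1)\le1+\delta(r-1)<r$.

Write $\sigma=\sigma_\delta$ and $M=\min\{Pr-1,\,B(e^\delta-1)\}$. Then $H_\delta(M)=H_\delta(Pr-1)$. Let $h=M/n$ for a large integer $n$.

*2) The network.* Take links $p=0,\dots,n+1$ with $a_p=1+ph$ and
$$c_0=1-\delta,\qquad c_p=\sigma((p-1)h)-\sigma(ph)\quad(1\le p\le n),\qquad c_{n+1}=\sigma(M).$$
Omit the last link if its capacity is zero. The capacities sum to $1$, and we set $\Phi=1$. Since $\sigma$ is nonincreasing and at most $1$,
$$J^*=|\mathcal G|=1+h\sum_{p=0}^n\sigma(ph)\le H_\delta(M)+h<r\tag{15}$$
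for large $n$. Let $\hat\sigma(u)$ be the total capacity of the links with $a_p>1+u$. For $u\le M$, it equals $\sigma(h\lfloor u/h\rfloor)$.

*3) The cost.* Consider a widening of cost $K$, and a fully transferring WE of it whose used routes have travel time $T=1+u\le PJ^*$. By (15), $0\le u\le Pr-1$. So either $u\le M$, or both $\sigma$ and $\hat\sigma$ vanish beyond $M$. In both cases,
$$\hat\sigma(u)\ge\sigma(u),\qquad\int_0^u(\hat\sigma-\sigma)\le h.\tag{16}$$

Let $K_p\ge0$ be the cost spent on road $p$. If $a_p<T$, the travel time of the road exceeds $a_p$, by (W1). The destination is not blocked, so Lemma 2 gives $y_p\ge c_p$. The road is therefore used and has travel time $T$. Summing (3) over its links gives
$$a_pc_p+K_p\ge a_py_p+\frac{y_p(T-a_p)}B,$$
that is,
$$BK_p\ \ge\ c_p(T-a_p)+(y_p-c_p)^+(T+\beta a_p).\tag{17}$$
Inequality (17) also holds if $a_p=T$, since then it reads $K_p\ge a_p(y_p-c_p)^+$.

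Roads with $a_p>T$ are unused, so full transfer requires $\sum_{p:\,a_p\le T}(y_p-c_p)^+\ge\hat\sigma(u)$. Also $T+\beta a_p\ge B+u$. Summing (17) and using (16), we obtain
$$BK\ \ge\ \int_0^u(1-\hat\sigma)+(B+u)\,\hat\sigma(u)\ \ge\ F(u)-h,\tag{18}$$
where
$$F(u)=\int_0^u(1-\sigma)+(B+u)\,\sigma(u).$$
We have $F(0)=B\delta$. The derivative $F'=1+(B+u)\sigma'$ equals $0$ where $\sigma>0$, and $1$ beyond that range. Hence $K\ge\delta-h$. By (15), for large $n$,
$$\frac K{J^*}\ge\frac{\delta-h}r>\kappa(\beta,P)-\varepsilon .\qquad∎$$

**Remark 3 (Traffic control).** Theorem 2 concerns widening alone. However, the worst case over all $\beta$ remains $1/(e-1)$ even if closures, meters and speed limits are available for free and travel time is unconstrained.

To see this, build the network above using $B=1$ and $P=\infty$, and then give its links a small ratio $\beta$. These controls only lower supplies and demands, so (3) still holds. Let $T$ be the common travel time of the used routes, and put $V=\sum_{p:\,a_p\le T}a_pc_p\le J^*$. Full transfer then requires $K\ge T/(1+\beta)-V$. The middle expression in (18), taken with $B=1$, equals $T-V$, so $T-V\ge\delta-h$. Therefore
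$$K\ge\frac{\delta-h-\beta J^*}{1+\beta},\qquad J^*\le e^\delta-\delta+h .$$
The resulting lower bound on $K/J^*$ tends to $1/(e-1)$ as $\delta\to1$ and $h,\beta\to0$.

## V. Concluding remarks

Under supply and demand constraints, selfish routing can waste almost all the capacity of a network, and no fixed proportional enlargement prevents this. A targeted enlargement restores full transfer at a bounded relative cost. Theorems 1 and 2 identify its worst-case value as $\kappa(\beta,P)$. Matching the total travel time of the original social optimum may require doubling the network, whereas accepting a factor $e/(e-1)$ in time reduces the factor in size to at most $e/(e-1)$.

The construction is optimal in the worst case, but not necessarily on a given network, since it makes no use of storage already present on upstream links. The complexity of finding the cheapest widening is not settled here. Neither is the exact constant for a fixed $\beta$ when metering is also allowed, nor the effect of requiring whole lanes.

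Finally, the analysis is static. We construct an equilibrium at the design demand and, for a common destination, show that all equilibria at that demand are fully transferring. Whether traffic dynamics converge to such equilibria, and how much additional storage their transients require, remains open.
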